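\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The critical size for projective universality]{Matrix valued scale mixtures and the critical size for projective universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix valued scale mixture of a universal translation invariant kernel is known to be universal whenever its scalar valued projections are. We study how far the hypothesis on the generating kernel can be weakened when that kernel is radial and nonconstant. The implication then holds exactly up to a critical matrix size, which depends only on the set $S$ of positive radii in the spectrum of the generator. If $\sum_{s\in S}1/s<\infty$, the critical size is the cardinality of $S$, and this growth condition is sharp already for $2\times2$ matrices. If $S=\Theta+\Z_+$ with $\Theta$ finite, the critical size is the number of irrational elements of $\Theta$, counted up to sign and rational translation, and it is infinite when there are none. For instance, for the generator $e^{\cos x}\cos(\theta x)$ the implication holds in every size if $\theta$ is rational, and fails in size two otherwise.
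\end{abstract}

\maketitle
\tableofcontents

\section{\textbf{Introduction}}

A positive definite kernel is called universal when the functions in its Reproducing Kernel Hilbert Space (RKHS) approximate every continuous function uniformly on compact sets \cite{MXZ}. Learning problems with several outputs lead to the same notion for kernels whose values are matrices or operators \cite{CMPY}, \cite{CDTU}.

It would be convenient to decide the properties of a matrix valued kernel $K$ by scalar tests. The natural tests are its \textbf{scalar valued projections}
$$
K_v(x,y):=\langle K(x,y)v,v\rangle,\qquad v\in\C^\ell\setminus\{0\}.
$$
For continuous kernels on $\R^m$, the projections decide positive definiteness in the translation invariant case \cite{Neeb}, and strict positive definiteness in the radial case with $m\geq2$ \cite{GM}. Guella \cite{Guella} studied the same question for universality, in particular for the scale mixtures
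\begin{equation}\label{mixture}
P(x,y)=\int_{(0,\infty)}f(w(x-y))\,d\Lambda(w),\qquad x,y\in\R^m,
\end{equation}
where $f$ is a scalar positive definite function and $\Lambda$ is a finite measure with positive semidefinite values. Two of the results of that paper describe opposite situations.
\begin{enumerate}
\item[$\circ$] If $f(x-y)$ is universal, then $P$ is universal as soon as its projections are, whatever the size of the matrices \cite[Theorem 3.7 and Corollary 3.8]{Guella}.
\item[$\circ$] If the spectrum of $f$ is a single sphere, this implication fails for $2\times2$ matrices. The radial kernel in \cite[Example 3.5]{Guella} is such a mixture.
\end{enumerate}

We know of no published result on the generators between these two, and they are the subject of this article. For a nonconstant radial $f$, let $\kappa$ be the largest matrix size for which the implication holds, and let $S$ be the set of positive radii of the spheres in the spectrum of $f$.

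In Subsection \ref{subchar} we show that $\kappa$ depends only on $S$, and that differentiable universality has the same critical size when $f$ is smooth enough. The scalar starting point is the description of universal translation invariant kernels by uniqueness sets, due to Wang and Zhang \cite{WZ}, which refines a sufficient condition in \cite{MXZ}. In Subsection \ref{subsparse} we prove that at least $\ell$ spheres are necessary for $\ell\times\ell$ matrices. We also prove that $\ell$ spheres are sufficient if $\Lambda$ has no atoms, or if $S$ satisfies the M\"untz condition $\sum_{s\in S}1/s<\infty$. In particular, many generators that are not universal have $\kappa=\infty$.

One might now expect every infinite spectrum to have $\kappa=\infty$. Section \ref{secperiodic} shows that this is false for an arithmetic reason. For $\theta$ irrational, an infinite subset of $\theta+\Z_+$ has $\kappa=\infty$ if it satisfies the M\"untz condition, and $\kappa=1$ if it does not. Our main result, Theorem \ref{periodic}, computes $\kappa$ for every finite union of arithmetic progressions with a common difference. Every positive integer occurs, and enlarging the spectrum can lower $\kappa$.

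The difficult half of that theorem is to exclude all counterexamples of smaller size, because neither their scales nor their annihilating measures need to have any periodic structure. A dimension count reduces the question to exponential sums, where the Skolem--Mahler--Lech Theorem applies. We do not compute $\kappa$ for every $S$; the set of primes, for instance, is not covered.

All proofs are in Section \ref{secproofs}. The classical theorems that they use are stated in Appendix \ref{appendix}.

\section{\textbf{Definitions}}

We write $\N=\{1,2,\ldots\}$ and $\Z_+=\N\cup\{0\}$. The cardinality of a set $A$ is $|A|\in\Z_+\cup\{\infty\}$, and $AB:=\{ab:a\in A,\ b\in B\}$ for $A,B\subset\R$. The inner product of $\C^\ell$ is linear in the first variable.

\begin{defn}
A continuous positive definite kernel $K:\R^m\times\R^m\to M_\ell(\C)$ with RKHS $\mathcal H_K$ is called:
\begin{enumerate}
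\item[$\circ$] \textbf{Universal}, if $\mathcal H_K$ is dense in $C(\R^m,\C^\ell)$ for uniform convergence on compact sets.
\item[$\circ$] \textbf{Projectively universal}, if $K_v$ is universal for every $v\neq0$.
\item[$\circ$] \textbf{$C^q$-universal}, if $\mathcal H_K$ is a dense subspace of $C^q(\R^m,\C^\ell)$ for uniform convergence on compact sets of all derivatives of order at most $q$.
\end{enumerate}
\end{defn}

By \cite[Theorem 3.3]{Guella}, which builds on \cite[Theorem 11]{CMPY}, $K$ is universal if and only if
$$
I_K(\eta):=\iint\langle K(x,y)\,d\eta(y),d\eta(x)\rangle>0
$$
for every nonzero $\C^\ell$ valued Borel measure $\eta$ of compact support.

Let $d\omega$ be the uniform probability measure on the unit sphere of $\R^m$, and put $\Omega_m(\|x\|):=\int e^{-ix\cdot\omega}d\omega$, so that $\Omega_1=\cos$. By Schoenberg's Theorem \cite{Schoenberg}, the continuous radial positive definite functions on $\R^m$ are the functions
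$$
f(x)=\int_{[0,\infty)}\Omega_m(s\|x\|)\,d\sigma(s),
$$
where $\sigma$ is a finite nonnegative measure, uniquely determined by $f$.

\begin{defn}
A \textbf{generator} is a nonconstant function $f$ of this form. Its \textbf{spectrum} is $S:=\supp\sigma\setminus\{0\}$. A \textbf{mixture of size $\ell$} of $f$ is a kernel \eqref{mixture} in which $\Lambda$ is a finite Borel measure on $(0,\infty)$ whose values are positive semidefinite matrices in $M_\ell(\C)$. The \textbf{critical size} of $f$ is the supremum of the $\ell\in\N$ for which every projectively universal mixture of size $\ell$ is universal.
\end{defn}

The spectra are exactly the nonempty relatively closed subsets of $(0,\infty)$. The projection $P_v$ of a mixture is the mixture of size one with measure $\Lambda_v:=\langle\Lambda(\cdot)v,v\rangle$. Supports of such measures are taken in $(0,\infty)$.

Write $d\Lambda=G\,d\lambda$, where $\lambda$ is the trace of $\Lambda$ and each $G(w)$ is positive semidefinite, and put $\widehat\eta(\xi):=\int e^{ix\cdot\xi}d\eta(x)$. Fubini's Theorem gives
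$$
I_P(\eta)=\iiint\langle G(w)\widehat\eta(ws\omega),\widehat\eta(ws\omega)\rangle\,d\omega\,d\sigma(s)\,d\lambda(w).
$$
The integrand is nonnegative and continuous in $(s,\omega)$. Hence $I_P(\eta)=0$ if and only if, for $\lambda$ almost every $w$,
\begin{equation}\label{null}
G(w)\widehat\eta(ws\omega)=0\qquad\text{for all }s\in\supp\sigma\text{ and }\|\omega\|=1.
\end{equation}

For $\tau\geq0$, let $\B_\tau$ be the space of entire functions $g$ on $\C$ such that $|g(z)|\leq Ce^{\tau|\im z|}$ for some $C$. The union $\B$ of these spaces is an algebra without zero divisors.

\begin{defn}
A set $E\subset(0,\infty)$ is \textbf{thin} if some nonzero $g\in\B$ vanishes on $E$. It is \textbf{sparse} if $\sum_{s\in E}1/s<\infty$.
\end{defn}

Replacing $g$ by $g(z)g(-z)$, we may always take $g$ to be even.

\section{\textbf{The critical size of a radial generator}}\label{seccritical}

In this section we translate the critical size into a property of zero sets of entire functions, and we compute it for sparse spectra. Throughout, $f$ is a generator on $\R^m$ with spectrum $S$.

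\subsection{\textbf{Characterization}}\label{subchar}

We begin with the operations that preserve thin sets. Part (ii) comes from a classical infinite product construction, as in \cite{Ingham}.

\begin{lem}\label{thin}
\begin{enumerate}
\item[(i)] Arithmetic progressions are thin. Subsets, dilates, finite unions and relative closures of thin sets are thin.
\item[(ii)] If $E$ is thin and $C$ is sparse, then $CE$ is thin. In particular, sparse sets are thin.
\end{enumerate}
\end{lem}

The next lemma is the radial form of the criterion in \cite[Section 3]{WZ}.

\begin{lem}\label{scalar}
The mixture of size one with measure $\mu$ is universal if and only if $(\supp\mu)S$ is not thin. In particular, $f(x-y)$ is universal if and only if $S$ is not thin.
\end{lem}

For matrices, the function that vanishes on $wS$ is allowed to vary with $w$ inside a fixed finite dimensional space. Given such a space $V\subset\B$, define
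$$
W(V,S):=\{w>0:\text{ some }g\in V\setminus\{0\}\text{ vanishes on }wS\cup(-wS)\}.
$$
This set is relatively closed in $(0,\infty)$, because the unit sphere of $V$ is compact.

\begin{thm}\label{char}
For $\ell\in\N$ the following are equivalent.
\begin{enumerate}
\item[(i)] Every projectively universal mixture of size $\ell$ is universal.
\item[(ii)] The set $W(V,S)S$ is thin for every subspace $V\subset\B$ with $\dim V\leq\ell$.
\end{enumerate}
If they fail, there is a counterexample to (i) whose measure $\Lambda$ has finite moments of all positive orders.
\end{thm}

So the critical size does not depend on $m$, and it depends on $\sigma$ only through $S$. We denote it by $\kappa(S)$. Statement (i) holds precisely for $\ell\leq\kappa(S)$. Clearly $\kappa(S)\geq1$, and $\kappa(\alpha S)=\kappa(S)$ for $\alpha>0$. If $S$ is not thin, every $W(V,S)$ is empty and $\kappa(S)=\infty$, in agreement with \cite{Guella}. All spectra for which we compute $\kappa$ below are thin.

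Derivatives do not change the critical size. For scalar results on $C^q$-universality of translation invariant kernels, see \cite{SGS}.

\begin{prop}\label{diff}
Let $P$ be a mixture with $\mathcal H_P\subset C^q(\R^m,\C^\ell)$. Then $P$ is $C^q$-universal if and only if it is universal, and the same holds for each $P_v$. If $f\in C^{2q}(\R^m)$ and $\ell>\kappa(S)$, some mixture of size $\ell$ is not universal although all its projections are $C^q$-universal.
\end{prop}

\subsection{\textbf{Generators with a sparse spectrum}}\label{subsparse}

The following lemma restricts the sets $W(V,S)$. Its proof adapts the standard proof that linearly independent analytic functions have a nonzero Wronskian, see \cite{BD}.

\begin{lem}\label{det}
Let $V\subset\B$ have dimension $d\in\N$, let $T\subset(0,\infty)$ have $d$ elements, and put $S_T:=\{a>0:aT\subset S\}$. Then $W(V,S)S_T$ is thin. In particular:
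\begin{enumerate}
\item[(i)] If $d\leq|S|$, then $W(V,S)$ is thin, and hence countable.
\item[(ii)] If $tS\subset S$ for some $t>1$, then $\kappa(S)=\infty$.
\end{enumerate}
\end{lem}

\begin{thm}\label{sparse}
\begin{enumerate}
\item[(i)] We always have $\kappa(S)\leq|S|$. If $S$ is finite, there is a mixture of size $|S|+1$, with $\Lambda$ absolutely continuous, that is projectively universal and not universal.
\item[(ii)] Let $P$ be a mixture of size $\ell\leq|S|$ whose measure $\Lambda$ has no atoms. Then $P$ is universal if and only if it is projectively universal, and if and only if $\Lambda((0,\infty))$ is positive definite.
\item[(iii)] If $S$ is sparse, then $\kappa(S)=|S|$.
\end{enumerate}
\end{thm}

For example, the projections decide universality for the $2\times2$ mixtures of $\Omega_m(\|x\|)+\Omega_m(2\|x\|)$, and do not decide it for the $3\times3$ mixtures. Once the spectrum is infinite, sparse sets no longer affect the critical size.

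\begin{cor}\label{stable}
If $S$ and $S'$ are infinite spectra whose symmetric difference is sparse, then $\kappa(S)=\kappa(S')$.
\end{cor}

\section{\textbf{On generators with an arithmetic spectrum}}\label{secperiodic}

In this section we first show that the growth condition in Theorem \ref{sparse}(iii) cannot be weakened. We then compute the critical size of periodic spectra, and we finish with explicit kernels on the line.

\subsection{\textbf{Sharpness of the M\"untz condition}}

\begin{thm}\label{muntz}
Let $\theta>0$ be irrational and let $S\subset\theta+\Z_+$ be infinite. Then
$$
\kappa(S)=\begin{cases}\infty&\text{if }\sum_{s\in S}1/s<\infty,\\ 1&\text{if }\sum_{s\in S}1/s=\infty.\end{cases}
$$
Consequently, for every increasing sequence of positive numbers $r_n$ with $\sum1/r_n=\infty$, there is a spectrum $\{s_1<s_2<\cdots\}$ with critical size $1$ and $s_n\geq r_n$ for all $n$.
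\end{thm}

\subsection{\textbf{The critical size of a periodic spectrum}}

We call two irrational numbers \textbf{equivalent} if their sum or their difference is rational. When the spectrum contains enough progressions with inequivalent shifts, the conclusion of Lemma \ref{det}(i) improves from thin to sparse.

\begin{thm}\label{rigid}
Let $\theta_1,\ldots,\theta_k>0$ be pairwise inequivalent irrational numbers, and suppose that $S$ contains each progression $\theta_j+\Z_+$. Then $W(V,S)$ is sparse for every subspace $V\subset\B$ with $\dim V\leq k$. In particular, $\kappa(S)\geq k$.
\end{thm}

For periodic spectra this lower bound is attained.

\begin{thm}\label{periodic}
Let $\Theta\subset(0,\infty)$ be finite and nonempty, let $\alpha>0$, and let $S$ be a spectrum whose symmetric difference with $\alpha(\Theta+\Z_+)$ is sparse. Let $k$ be the number of equivalence classes among the irrational elements of $\Theta$. Then
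$$
\kappa(S)=\begin{cases}k&\text{if }k\geq1,\\ \infty&\text{if }k=0.\end{cases}
$$
\end{thm}

Thus $\kappa$ is not monotone. The increasing spectra
$$
\N\ \subset\ \{1,\sqrt2\}+\Z_+\ \subset\ \{1,\sqrt2,\sqrt3\}+\Z_+
$$
have critical sizes $\infty$, $1$ and $2$. When the differences of the progressions are arbitrary we do not have a formula, but we can say when the critical size is infinite.

\begin{prop}\label{union}
Let $S=\bigcup_{j=1}^n\alpha_j(\theta_j+\Z_+)$ with $\alpha_j,\theta_j>0$. Then $\kappa(S)=\infty$ if and only if every $\theta_j$ is rational.
\end{prop}

\subsection{\textbf{Kernels on the real line}}

Products of a periodic kernel with cosines already show all of this behavior.

\begin{ex}\label{example}
For $\theta\in\R$ and $k\in\N$, consider the generator
$$
f_k(x):=e^{\cos x}\sum_{j=1}^k\cos(j\theta x),\qquad x\in\R.
$$
Its critical size is $\infty$ if $\theta$ is rational, and $k$ if $\theta$ is irrational. In the second case, with $c_n:=\cos(2\pi n\theta)$, the kernel
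$$
P(x,y):=\sum_{n\in\N}2^{-n}f_1(n(x-y))\begin{pmatrix}c_n^2&-c_n\\-c_n&1\end{pmatrix}
$$
has projections that are $C^q$-universal for every $q$. However, its Gram matrix at the points $-2\pi,0,2\pi$ is singular, so it is neither strictly positive definite nor universal.
\end{ex}

\section{\textbf{Proofs}}\label{secproofs}

\subsection{\textbf{Section \ref{seccritical}}}

\begin{proof}[\textbf{Proof of Lemma \ref{thin}}]
The function $\sin(\pi(z-a)/b)$ vanishes on $a+b\Z$. The rest of (i) follows by taking dilates and products, and by continuity.

For (ii), let $g\in\B\setminus\{0\}$ vanish on $E$. After dividing by a monomial, we may assume that $g(0)=1$. The function $h(z):=g(z)g(-z)$ is even and bounded on $\R$, and $|h(x)|\leq1+Ax^2$ on $[-1,1]$ for some $A$. We have $|\sin x/x|\leq e^{-x^2/6}$ for $|x|\leq1$, and $|\sin x/x|\leq\sin1<1$ for $|x|\geq1$. So for a large integer $N$ the function
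$$
u(z):=h(z)\left(\frac{\sin z}{z}\right)^N
$$
satisfies $u(0)=1$ and $|u|\leq1$ on $\R$. It vanishes on $E$ and belongs to some $\B_\rho$. By Theorem \ref{PL}, $|u(z)|\leq e^{\rho|\im z|}$.

Uniformly for $z$ in a compact set, $u(z/c)-1=O(1/c)$ for $c\in C$. Hence $\prod_{c\in C}u(z/c)$ converges to an entire function. It equals $1$ at the origin, vanishes on $CE$, and is bounded by $\exp(\rho|\im z|\sum_{c\in C}1/c)$. So $CE$ is thin. The last assertion is the case $E=\{1\}$.
\end{proof}

The next lemma lets us pass between measures on $\R^m$ and functions of one variable.

\begin{lem}\label{transfer}
\begin{enumerate}
\item[(i)] If $\eta$ is a nonzero $\C^\ell$ valued measure of compact support, there is a unit vector $\omega$ for which $z\mapsto\widehat\eta(z\omega)$ is a nonzero element of $\B^\ell$.
\item[(ii)] If $F\in\B^\ell$ is even and nonzero, there is a nonzero measure $\eta$ of compact support such that $\widehat\eta(0)=0$ and $\widehat\eta(\xi)$ is a scalar multiple of $F(\|\xi\|)$ for each $\xi\in\R^m$.
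\end{enumerate}
\end{lem}

\begin{proof}
Part (i) holds because $\widehat\eta$ is not identically zero and $\eta$ has compact support.

For (ii), the function $F(\sqrt{\zeta\cdot\zeta})$ is entire on $\C^m$, since $F$ is even. If $\zeta=a+ib$ with $a,b\in\R^m$, then
$$
2\big(\im\sqrt{\zeta\cdot\zeta}\big)^2=|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\leq(\|a\|^2+\|b\|^2)-(\|a\|^2-\|b\|^2)=2\|b\|^2.
$$
By Theorem \ref{PWS}, $F(\|\xi\|)$ is the Fourier transform of a distribution of compact support. Let $\eta$ be its convolution with a nonzero $\psi\in C_c^\infty(\R^m)$ such that $\int\psi=0$. Then $\widehat\eta(\xi)=\widehat\psi(\xi)F(\|\xi\|)$. Both factors are nonzero entire functions, so $\eta\neq0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{scalar}}]
Suppose that the mixture is not universal. By \eqref{null} and continuity, there is a nonzero $\eta$ of compact support such that $\widehat\eta(\xi)=0$ whenever $\|\xi\|\in(\supp\mu)S$. By Lemma \ref{transfer}(i), this set is thin.

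Conversely, if a nonzero even $g\in\B$ vanishes on $(\supp\mu)S$, the measure given by Lemma \ref{transfer}(ii) satisfies \eqref{null}. The last assertion is the case $\mu=\delta_1$.
\end{proof}

We isolate one direction of Theorem \ref{char}, because it is used again later.

\begin{lem}\label{support}
If a mixture of size $\ell$ is not universal, there are a vector $v\neq0$ and a subspace $V\subset\B$ with $1\leq\dim V\leq\ell$ such that $\supp\Lambda_v\subset W(V,S)$.
\end{lem}

\begin{proof}
Take $\eta\neq0$ satisfying \eqref{null}, and let $F(z)=\widehat\eta(z\omega)$ be as in Lemma \ref{transfer}(i). Define
$$
Y:=\spn F(\R)\subset\C^\ell,\qquad V:=\{\langle F(\cdot),y\rangle:y\in Y\}.
$$
The function $\langle F(\cdot),y\rangle$ is nonzero for every nonzero $y\in Y$, so $\dim V=\dim Y$.

If $w\notin W(V,S)$, no nonzero $y\in Y$ is orthogonal to all the vectors $F(\pm ws)$, $s\in S$. These vectors therefore span $Y$. By \eqref{null}, applied to $\omega$ and $-\omega$, the matrix $G(w)$ vanishes on $Y$ for almost every such $w$. Since $W(V,S)$ is relatively closed, any nonzero $v\in Y$ has the required property.
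\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{char}}]
If (ii) holds, Lemmas \ref{support} and \ref{scalar} show that a mixture of size $\ell$ that is not universal has a projection that is not universal. This is (i).

Suppose that (ii) fails. As in \cite[Example 3.5]{Guella}, we use matrices of rank one that annihilate the Fourier transform of a fixed measure. Choose $V$ of the least possible dimension $d$ such that $W(V,S)S$ is not thin. Then $1\leq d\leq\ell$. Let $F\in\B^d$ have a basis of $V$ as its coordinates. Let $\{w_n\}$ be a countable dense subset of $W(V,S)$, and choose unit vectors $y_n\in\C^d$ such that
\begin{equation}\label{orth}
\langle F(\pm w_ns),y_n\rangle=0,\qquad s\in S.
\end{equation}
Let $P$ be the mixture of size $d$ with measure
$$
\Lambda:=\sum_n2^{-n}e^{-w_n}\,y_ny_n^*\,\delta_{w_n}.
$$

At least one of the even functions $F(z)+F(-z)$ and $(F(z)-F(-z))\sin z$ is nonzero, and both satisfy \eqref{orth}. The measure that Lemma \ref{transfer}(ii) associates with a nonzero one satisfies \eqref{null}. So $P$ is not universal.

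Now fix $v\neq0$. The set $A:=\{w_n:\langle v,y_n\rangle\neq0\}$ is contained in $\supp\Lambda_v$. The remaining $w_n$ belong to $W(V',S)$, where $V':=\{\langle F(\cdot),y\rangle:y\perp v\}$. Since $\dim V'=d-1$, the set $W(V',S)S$ is thin. If $AS$ were thin too, then $\bigcup_nw_nS$ would be thin, and so would its closure, which contains $W(V,S)S$. Hence $AS$ is not thin, and $P_v$ is universal by Lemma \ref{scalar}.

If $d<\ell$, take the direct sum of $\Lambda$ with $\ell-d$ copies of Lebesgue measure on $[1,2]$. The new mixture is not universal, since the same measure, extended by zero coordinates, satisfies \eqref{null}. Its projections are universal by Lemma \ref{scalar}, because $[1,2]S$ contains an interval. In both cases all moments of positive order are finite.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{diff}}]
A $C^q$-universal kernel is clearly universal. If $P$ is not $C^q$-universal, the Hahn--Banach Theorem gives a nonzero $\C^\ell$ valued distribution $u$, of compact support and order at most $q$, that annihilates $\mathcal H_P$. The space $\mathcal H_P$ is translation invariant. So for $\psi\in C_c^\infty(\R^m)$ and $H\in\mathcal H_P$,
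$$
(u*\psi)(H)=\int\psi(a)\,u(H(\cdot+a))\,da=0.
$$
For a suitable $\psi$, the function $u*\psi$ is nonzero, smooth and compactly supported. Hence $P$ is not universal. The same argument applies to $P_v$, whose RKHS is $\{\langle H(\cdot),v\rangle:H\in\mathcal H_P\}\subset C^q(\R^m)$.

If $f\in C^{2q}(\R^m)$, its derivatives up to order $2q$ are bounded, because $f$ is positive definite. The counterexample of Theorem \ref{char} has finite moments, so it is a $C^{2q}$ function of $x-y$. Its RKHS is then contained in $C^q(\R^m,\C^\ell)$ by \cite[Proposition 4.1]{Guella}, and the first part applies.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{det}}]
Write $T=\{t_1,\ldots,t_d\}$. Gaussian elimination on Taylor coefficients gives a basis of $V$ of the form $e_b(z)=z^{n_b}+O(z^{n_b+1})$, with $n_1<\cdots<n_d$. Then $D(z):=\det[e_b(t_jz)]_{b,j=1}^d$ belongs to $\B$, and
$$
D(z)=\det[t_j^{n_b}]\,z^{n_1+\cdots+n_d}+\text{terms of higher order}.
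$$
By Descartes' rule of signs, a nonzero real polynomial with at most $d$ terms has fewer than $d$ positive roots. So $\det[t_j^{n_b}]\neq0$, and $D\neq0$.

If $w\in W(V,S)$ and $a\in S_T$, a nonzero element of $V$ vanishes at $wat_1,\ldots,wat_d$. Thus $D(wa)=0$, and $W(V,S)S_T$ is thin. For (i), take $T\subset S$, so that $1\in S_T$. For (ii), take $T=\{1,t,\ldots,t^{d-1}\}$, so that $S_T=S$, and apply Theorem \ref{char}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sparse}}]
For (i), let $k=|S|$ be finite, and define $y(w)\in\R^{k+1}$ by
$$
\prod_{s\in S}(X-w^2s^2)=\sum_{j=0}^ky_j(w)X^j.
$$
Put $d\Lambda(w):=y(w)y(w)^*e^{-w}dw$. Each $y_j(w)$ is a nonzero constant times $w^{2(k-j)}$, so $\langle y(w),v\rangle$ is a nonzero polynomial for $v\neq0$. Hence $\supp\Lambda_v=(0,\infty)$, and every projection is universal. Take a nonzero $\psi\in C_c^\infty(\R^m)$ with $\int\psi=0$, and let $\eta$ have density $((-\Delta)^j\psi)_{j=0}^k$. Then
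$$
\langle\widehat\eta(\xi),y(w)\rangle=\widehat\psi(\xi)\prod_{s\in S}(\|\xi\|^2-w^2s^2).
$$
So \eqref{null} holds, and the mixture is not universal.

For (ii), a universal mixture is projectively universal. A projectively universal one has $\Lambda_v\neq0$ for all $v\neq0$, which means that $\Lambda((0,\infty))$ is positive definite. Finally, if $P$ is not universal, Lemmas \ref{support} and \ref{det}(i) give $v\neq0$ such that $\Lambda_v$ has countable support. As there are no atoms, $\Lambda_v=0$, and $\Lambda((0,\infty))$ is not positive definite.

For (iii), let $V$ be finite dimensional with $\dim V\leq|S|$. Then $W(V,S)$ is thin by Lemma \ref{det}(i), and $W(V,S)S$ is thin by Lemma \ref{thin}(ii). Theorem \ref{char} gives $\kappa(S)\geq|S|$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{stable}}]
By comparing both spectra with their union, we may assume that $S'=S\cup C$ with $C$ sparse. Let $V\subset\B$ be finite dimensional and put $W:=W(V,S)$. Since $S$ is infinite, $W$ is thin by Lemma \ref{det}(i). By Lemma \ref{thin}(ii), some nonzero even $h\in\B$ vanishes on $WC$. We then have
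$$
W(V,S')S'\subset WS\cup WC\qquad\text{and}\qquad WS\subset W(hV,S')S'.
$$
By Theorem \ref{char}, the first inclusion gives $\kappa(S')\geq\kappa(S)$. The second gives the reverse inequality, since $\dim hV=\dim V$.
\end{proof}

\subsection{\textbf{Section \ref{secperiodic}}}

All counterexamples in Section \ref{secperiodic} rely on the following observation.

\begin{lem}\label{thick}
Let $\theta>0$ be irrational. If $A\subset\theta+\Z_+$ is not sparse, then $\N A$ is not thin.
\end{lem}

\begin{proof}
If $ns=n's'$ with $n,n'\in\N$ and $s,s'\in A$, then $(n-n')\theta\in\Z$. So $n=n'$ and $s=s'$. The sets $s\N$, $s\in A$, are therefore disjoint, and
$$
\liminf_{R\to\infty}\frac{|\N A\cap(0,R]|}{R}\geq\sum_{s\in A}\frac1s=\infty.
$$
Now apply Theorem \ref{CL}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{muntz}}]
The sparse case is Theorem \ref{sparse}(iii). In the other case, let $V:=\spn\{1,\cos2\pi z\}$. For $n\in\N$, the function $\cos2\pi z-\cos2\pi n\theta$ vanishes on $\pm nS$. So $\N\subset W(V,S)$, and $\kappa(S)=1$ by Lemma \ref{thick} and Theorem \ref{char}.

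For the last assertion, take an irrational $\theta\in(0,1)$ and put $s_n:=\theta+n+\lceil r_n\rceil$. Then $s_n\leq4\max(n,r_n)$, so
$$
\sum_j\frac{2^j}{s_{2^j}}\geq\frac14\sum_j\min\Big(1,\frac{2^j}{r_{2^j}}\Big).
$$
The right side diverges by the Cauchy condensation test for $(1/r_n)$. The same test then gives $\sum1/s_n=\infty$.
\end{proof}

Theorem \ref{rigid} requires two lemmas. An \textbf{exponential sum} is a finite sum $\sum_\varphi c_\varphi e^{i\varphi z}$ with complex coefficients and real \textbf{frequencies} $\varphi$. These sums form a subring $\T$ of $\B$.

The first lemma says that functions that are linearly independent over $\T$ remain so on most dilates of an irrational progression, provided that the frequencies of the coefficients are fixed in advance. The proof compares unknowns with conditions, as in the auxiliary function method of transcendence theory. It counts over large boxes in an abelian group, as is done for group algebras of amenable groups in \cite{Elek}.

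\begin{lem}\label{count}
Let $u_1,\ldots,u_r\in\B_\tau$ be linearly independent over $\T$, let $\theta>0$ be irrational, and let $\Phi\subset\R$ have $N\in\N$ elements. Let $A$ be the set of $w>0$ for which there is $p=(p_1,\ldots,p_r)\in\T^r$, with frequencies in $\Phi$, such that
\begin{enumerate}
\item[(a)] $p$ is not identically zero on $w(\theta+\Z)$;
\item[(b)] $p_1u_1+\cdots+p_ru_r$ vanishes on $w(\theta+\Z_+)$.
\end{enumerate}
Then $\sum_{w\in A}1/w\leq rN^2\tau/\pi$.
\end{lem}

\begin{proof}
It suffices to bound $\delta:=\sum_{w\in A'}1/w$ for a finite set $A'\subset A$. We may assume that $\pi\delta>\tau$. Fix $L$ with $0<L<2(\pi\delta-\tau)$. For $w\in A'$, put
$$
E_w:=w(\theta+\Z_+),\qquad h_w:=2\pi/w.
$$
If $E_w$ and $E_{w'}$ have two common points, then $w/w'$ is rational. One common point then gives $(w/w'-1)\theta\in\Q$, so $w=w'$. Hence $E:=\bigcup_{w\in A'}E_w$ satisfies $|E\cap(0,R]|=\delta R+O(1)$.

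Consider the finite set
$$
J:=\{\varphi+jh_w:\ \varphi\in\Phi\cup\{0\},\ w\in A',\ j\in\Z,\ |\varphi+jh_w|\leq L+h_w\}.
$$
It generates a subgroup of $\R$ that is isomorphic to some $\Z^n$. Given $\varepsilon>0$, a sufficiently large box $B$ in this group is a finite nonempty set with $|B+J|\leq(1+\varepsilon)|B|$.

For $t\in\R$, define
$$
U_t:=\spn\{e^{i\gamma z}u_a(z):\ \gamma\in B\cap[t,t+L),\ 1\leq a\leq r\}.
$$
Independence over $\T$ gives $\dim U_t=r|B\cap[t,t+L)|$. Multiplication by $e^{-i(t+L/2)z}$ maps $U_t$ into $\B_{\tau+L/2}$, and $\tau+L/2<\pi\delta$. By Theorem \ref{CL}, no nonzero element of $U_t$ vanishes on $E$. Therefore
\begin{equation}\label{lower}
r|B\cap[t,t+L)|\leq\sum_{w\in A'}\dim\big(U_t|_{E_w}\big).
\end{equation}

We now bound one term on the right. Fix $t$ and $w$, put $I:=[t,t+h_w)$, and let $[\gamma]\in I$ denote the representative of $\gamma\in\R$ modulo $h_w$. The function $e^{ih_wz}$ is constant on $w(\theta+\Z)$. So we can replace each $e^{i\gamma z}$ in an exponential sum by a constant multiple of $e^{i[\gamma]z}$ without changing its values on $w(\theta+\Z)$. We call this operation reduction.

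Let $X$ be the space of all $(P_1,\ldots,P_r)\in\T^r$ with frequencies in $(B+J)\cap I$, so that $\dim X=r|(B+J)\cap I|$. Define a linear map on $X$ by
$$
\Psi(P_1,\ldots,P_r):=(P_1u_1+\cdots+P_ru_r)|_{E_w}.
$$
For $\gamma\in B\cap[t,t+L)$ we have $[\gamma]-\gamma\in J$. So, by reduction, the range of $\Psi$ contains $U_t|_{E_w}$.

Next we find many elements in the kernel of $\Psi$. Let $p$ satisfy (a) and (b) for this $w$. For $\gamma\in B\cap I$, let $p^\gamma$ be the reduction of $e^{i\gamma z}p$. Its frequencies lie in $\Phi_\gamma:=\{[\gamma+\varphi]:\varphi\in\Phi\}$. Since $[\gamma+\varphi]-\gamma\in J$, we have $p^\gamma\in X$. Moreover, $p^\gamma\neq0$ by (a), and $\Psi(p^\gamma)=0$ by (b).

If $\Phi_\gamma$ meets $\Phi_{\gamma'}$, then $\gamma'=[\gamma+\varphi-\varphi']$ for some $\varphi,\varphi'\in\Phi$. For a given $\gamma$ this leaves at most $N^2$ values of $\gamma'$, including $\gamma$ itself. A greedy selection thus gives at least $N^{-2}|B\cap I|$ values of $\gamma$ whose sets $\Phi_\gamma$ are pairwise disjoint. The corresponding $p^\gamma$ are linearly independent. Consequently,
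\begin{equation}\label{upper}
\dim\big(U_t|_{E_w}\big)\leq r\,|(B+J)\cap[t,t+h_w)|-N^{-2}|B\cap[t,t+h_w)|.
\end{equation}

Insert \eqref{upper} into \eqref{lower} and integrate over $t\in\R$. For a finite set $Z\subset\R$ we have $\int|Z\cap[t,t+h)|\,dt=h|Z|$. Since $\sum_{w\in A'}h_w=2\pi\delta$, division by $|B|$ gives
$$
rL\leq2\pi\delta\big(r(1+\varepsilon)-N^{-2}\big).
$$
Let $\varepsilon\to0$, and then let $L\to2(\pi\delta-\tau)$. We obtain $\pi\delta N^{-2}\leq r\tau$, as required.
\end{proof}

The second lemma treats the case of exponential sums.

\begin{lem}\label{finite}
Let $\theta_1,\ldots,\theta_d$ be pairwise inequivalent irrational numbers, and let $Y\subset\T^r$ be a complex vector space of dimension $d$. There are only finitely many $w>0$ for which some nonzero $p\in Y$ vanishes on all the $2d$ sets $w(\pm\theta_j+\Z)$.
\end{lem}

\begin{proof}
Let $\Phi$ be a finite set that contains the frequencies of all elements of $Y$, and write $p=\sum_{\varphi\in\Phi}c_\varphi e^{i\varphi z}$ with $c_\varphi\in\C^r$. Each $w$ partitions $\Phi$ into congruence classes modulo $2\pi/w$. Geometric sequences with distinct ratios are linearly independent, so $p$ vanishes on $w(\vartheta+\Z)$ if and only if
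\begin{equation}\label{classes}
\sum_{\varphi\in C}c_\varphi e^{i\varphi w\vartheta}=0\qquad\text{for every class }C.
\end{equation}

Suppose that infinitely many $w$ have the stated property, and keep an infinite set of them that induce the same partition. Some class has at least two elements, since otherwise \eqref{classes} forces $p=0$. The differences of elements in a common class generate a nonzero subgroup of $(2\pi/w)\Z$. This subgroup is $2\pi\beta\Z$ for some $\beta>0$ that depends only on the partition. Hence $n:=\beta w$ is a positive integer for each of our $w$.

For $\varphi\in C$, write $\varphi=\min C+2\pi\beta\,l(\varphi)$ with $l(\varphi)\in\Z_+$. Condition \eqref{classes} says that the polynomials
$$
\sum_{\varphi\in C}(c_\varphi)_a\,X^{l(\varphi)},\qquad C\text{ a class},\quad1\leq a\leq r,
$$
all vanish at $X=e^{2\pi in\vartheta}$. Multiply them by fixed powers of $X$, spaced so widely that no monomials overlap, and add the results. This defines an injective linear map $Y\to\C[X]$. Its range has a basis of monic polynomials $Q_1,\ldots,Q_d$ with degrees $\nu_1<\cdots<\nu_d$. For infinitely many $n\in\N$, a nontrivial combination of the $Q_b$ vanishes at all the points $e^{\pm2\pi in\theta_j}$.

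The numbers $\theta_j$ and $\theta_i\pm\theta_j$, $i\neq j$, are irrational. So there is a $\Q$-linear map $\chi:\spn_\Q\{1,\theta_1,\ldots,\theta_d\}\to\Q$ with $\chi(1)=0$ that vanishes at none of them. The values $|\chi(\theta_j)|$ are then positive and distinct. After relabeling, choose $\vartheta_j\in\{\theta_j,-\theta_j\}$ such that
$$
0<\chi(\vartheta_1)<\cdots<\chi(\vartheta_d).
$$
The sequence
$$
D(n):=\det\big[Q_b(e^{2\pi in\vartheta_j})\big]_{b,j=1}^d
$$
vanishes for infinitely many $n\in\N$.

Expanding the determinant expresses $D(n)$ as a linear combination of terms $e^{2\pi in\gamma}$. Here $\gamma=\sum_jl_j\vartheta_j$, with integers $0\leq l_j\leq\nu_{\varrho(j)}$ for a permutation $\varrho$. By the rearrangement inequality,
$$
\chi(\gamma)\leq\sum_j\nu_{\varrho(j)}\chi(\vartheta_j)\leq\sum_j\nu_j\chi(\vartheta_j),
$$
and both inequalities are equalities only when $\varrho$ is the identity and $l_j=\nu_j$ for all $j$. Thus $\gamma_*:=\sum_j\nu_j\vartheta_j$ occurs in exactly one term, with coefficient $1$. Every other term has $\chi(\gamma-\gamma_*)\neq0$, and hence $\gamma-\gamma_*\notin\Q$.

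By Theorem \ref{SML}, there are $n_0,n_1\in\N$ such that $D(n_0+n_1l)=0$ for all $l\in\Z_+$. As a function of $l$, this is a combination of geometric sequences. The ratio $e^{2\pi in_1\gamma_*}$ occurs in exactly one of them, with a nonzero coefficient. This contradicts the linear independence of geometric sequences with distinct ratios.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rigid}}]
Let $d:=\dim V$. We may assume that $d\geq1$, and we use only $\theta_1,\ldots,\theta_d$. From a basis of $V$, select a maximal subset $u_1,\ldots,u_r$ that is linearly independent over $\T$. Each basis element, multiplied by a suitable nonzero exponential sum, is a $\T$-linear combination of the $u_a$. Let $p_0\neq0$ be the product of these multipliers. We obtain a $\C$-linear map $g\mapsto p[g]$ from $V$ to $\T^r$ such that
$$
p_0\,g=\sum_{a=1}^rp_a[g]\,u_a,\qquad g\in V.
$$
This map is injective, and the frequencies of all $p[g]$ lie in one finite set $\Phi$.

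For each $w\in W(V,S)$, choose a nonzero $g_w\in V$ that vanishes on $\pm wS$. Then $\sum_ap_a[g_w]u_a$ vanishes on $\pm w(\theta_j+\Z_+)$ for every $j$. By Lemma \ref{count}, $p[g_w]$ vanishes on $w(\theta_j+\Z)$ for all $w$ outside a sparse set. The same lemma, applied to the functions $u_a(-z)$ and the set $-\Phi$, shows that $p[g_w]$ vanishes on $w(-\theta_j+\Z)$ for all $w$ outside another sparse set.

Remove these $2d$ sparse sets from $W(V,S)$. By Lemma \ref{finite}, with $Y=\{p[g]:g\in V\}$, only finitely many $w$ remain. Hence $W(V,S)$ is sparse.

If $W(V,S)$ is nonempty, then $S$ is thin, and $W(V,S)S$ is thin by Lemma \ref{thin}(ii). If it is empty, so is $W(V,S)S$. Theorem \ref{char} now gives $\kappa(S)\geq k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{periodic}}]
By scaling and Corollary \ref{stable}, we may assume that $S=\Theta+\Z_+$.

If $k=0$, choose $M\in\N$ with $M\Theta\subset\N$. For $\theta\in\Theta$ and $n\in\Z_+$,
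\begin{equation}\label{invariant}
(M+1)(\theta+n)=\theta+M\theta+(M+1)n\in\theta+\Z_+.
\end{equation}
So $(M+1)S\subset S$, and $\kappa(S)=\infty$ by Lemma \ref{det}(ii).

If $k\geq1$, let $\theta_1,\ldots,\theta_k\in\Theta$ represent the classes. Theorem \ref{rigid} gives $\kappa(S)\geq k$. For the reverse inequality, choose $M\in\N$ such that every element of $M\Theta$ lies in $\Z$ or in one of the sets $\pm M\theta_j+\Z$. For $w\in M\N$, the function
$$
\sin(\pi z)\prod_{j=1}^k\big(\cos2\pi z-\cos2\pi w\theta_j\big)
$$
vanishes on $\pm wS$. It is a nonzero element of
$$
V:=\spn\{\sin(\pi z)\cos^l(2\pi z):0\leq l\leq k\},
$$
which has dimension $k+1$. Hence $W(V,S)S$ contains $M\N(\theta_1+\Z_+)$, which is not thin by Lemma \ref{thick}. Theorem \ref{char} gives $\kappa(S)\leq k$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{union}}]
If every $\theta_j$ is rational, let $M$ be a common denominator. By \eqref{invariant}, $(M+1)S\subset S$, and Lemma \ref{det}(ii) applies.

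Now suppose that $\theta_1$ is irrational. For $w\in\N$, the nonzero function
$$
\prod_{j=1}^n\big(\cos(2\pi z/\alpha_j)-\cos2\pi w\theta_j\big)
$$
vanishes on $\pm wS$. These functions span a space $V$ of dimension at most $2^n$. The set $W(V,S)S$ contains $\alpha_1\N(\theta_1+\Z_+)$, which is not thin by Lemma \ref{thick}. So $\kappa(S)<2^n$.
\end{proof}

\begin{proof}[\textbf{Proof of Example \ref{example}}]
Expanding $e^{\cos x}=\exp(e^{ix}/2)\exp(e^{-ix}/2)$ gives $e^{\cos x}=\sum_{n\in\Z}a_ne^{inx}$ with all $a_n>0$. Hence
$$
f_k(x)=\sum_{j=1}^k\sum_{n\in\Z}a_n\cos((n+j\theta)x).
$$
The spectrum is $\Theta+\Z_+$, where $\Theta$ consists of the representatives in $(0,1]$ of the numbers $\pm j\theta$ modulo $1$. If $\theta$ is rational, so are all elements of $\Theta$. Otherwise they are irrational and form exactly $k$ classes. Theorem \ref{periodic} gives the critical size.

Let $\theta$ be irrational, and let $S$ be the spectrum of $f_1$. The matrix in the definition of $P$ is $y_ny_n^*$, where $y_n:=(c_n,-1)$. The numbers $c_n$ are distinct, so a vector $v\neq0$ is orthogonal to at most one $y_n$. Thus $\supp\Lambda_v$ contains all positive integers but at most one. The set $\N S$ is not thin by Lemma \ref{thick}, while each $nS$ is thin. So $P_v$ is universal by Lemma \ref{scalar}. The kernel $P$ is smooth, and hence $P_v$ is $C^q$-universal for every $q$ by Proposition \ref{diff}.

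Finally, the measure $\eta:=\big(\delta_0,\tfrac12(\delta_{-2\pi}+\delta_{2\pi})\big)$ has $\widehat\eta(\xi)=(1,\cos2\pi\xi)$. This vector is orthogonal to $y_n$ whenever $|\xi|\in nS$. By \eqref{null}, $I_P(\eta)=0$, so the Gram matrix at $-2\pi,0,2\pi$ is singular.
\end{proof}

\appendix
\section{\textbf{Entire functions and exponential sums}}\label{appendix}

We state the four classical results used above, in the forms that we need.

\begin{thm}[\textbf{Phragm\'en--Lindel\"of}, {\cite[Theorem 6.2.4]{Boas}}]\label{PL}
If $g\in\B_\tau$ and $|g|\leq1$ on $\R$, then $|g(z)|\leq e^{\tau|\im z|}$ for all $z\in\C$.
\end{thm}

\begin{thm}[\textbf{Cartwright--Levinson}, {\cite[Lecture 17]{Levin}}]\label{CL}
Let $g\in\B_\tau$ be nonzero, and let $n(R)$ be the number of its zeros in $(0,R]$. Then $\limsup_{R\to\infty}n(R)/R\leq\tau/\pi$.
\end{thm}

\begin{thm}[\textbf{Paley--Wiener--Schwartz}, {\cite[Theorem 7.3.1]{Hormander}}]\label{PWS}
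An entire function $H$ on $\C^m$ with $|H(\zeta)|\leq Ce^{\tau\|\im\zeta\|}$ is the Fourier transform of a distribution supported in the closed ball of radius $\tau$ centered at the origin.
\end{thm}

\begin{thm}[\textbf{Skolem--Mahler--Lech}, \cite{Lech}]\label{SML}
Let $D(n)=\sum_{j=1}^Nb_j\rho_j^{\,n}$, with $b_j\in\C$ and $\rho_j\in\C\setminus\{0\}$. If $D(n)=0$ for infinitely many $n\in\N$, then $D$ vanishes on an infinite arithmetic progression of positive integers.
\end{thm}

\end{document}
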